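\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amsthm,listings,times,hyperref}
\newtheorem{result}{Result}
\newtheorem{lemma}{Lemma}
\newcommand{\op}[1]{\texttt{#1}}

\title{Concurrent Fixed-Size Allocation and Free\\ in Constant Time with Contention Two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study whether concurrent memory allocation can take constant time when waiting for a contended memory word is not free. Blelloch and Wei support allocation and free of fixed-size blocks on $p$ asynchronous processes with $O(1)$ instructions per operation and $\Theta(p^2)$ additive space overhead, but all $p$ processes can contend for one word. We achieve the same bounds, also for blocks of at least two words and from single-word read, write and CAS, while at most \emph{two} processes are ever poised to access any word. Our allocator also never touches a live block.
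For deterministic allocators, neither number two can be lowered. Contention one wastes about a third of the memory once $p\ge3$. If a block is a single pointer-width word, and time and overhead are bounded independently of the memory size, then on large memories the contention, counting reads, is at least $p/2$.
\end{abstract}

\section{Introduction}

A fixed-size allocator manages $m$ equal blocks of memory for $p$ asynchronous processes. An \op{allocate} hands the caller a block that is not in use, and the block is \emph{live} until some process passes it to \op{free}. Blelloch and Wei~\cite{BW} showed that both operations can run in $O(1)$ worst-case time with $\Theta(p^2)$ additive space overhead.

Their time bound counts instructions, so $p$ simultaneous accesses to one word cost no more than one. Such accesses do occur in their algorithm, whose shared pool is a stack controlled by a single word. If a word serves one request at a time, an operation can wait for $\Theta(p)$ others. A better stack does not help, since every nonblocking stack takes $\Omega(p)$ worst-case time once this waiting is counted~\cite{EHS}.

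We show that the allocation problem itself has no such bottleneck. The \emph{contention} of an algorithm is the largest number of processes that can be poised to access the same word at the same time~\cite{DHW}. Reads count as accesses.

\begin{result}[Allocate/Free with Contention Two]\label{res:main}
For $p\ge2$ processes and $m$ blocks of $k\ge2$ words, there is a deterministic linearizable allocator with
\begin{enumerate}
\item plain addresses as block references,
\item $O(1)$ instructions per operation in the worst case,
\item room for $m-O(p^2)$ live blocks,
\item $O(p^2)$ words of metadata,
\item only pointer-width read, write and CAS,
\item contention two, and
\item no reads or writes of live blocks.
\end{enumerate}
\end{result}

Properties 1--5 are those of~\cite{BW}, and as there we use no unbounded sequence numbers and no spare bits in pointers. By Property 6, if each word serves requests in order of arrival, an access waits for at most one other. Operations therefore take constant time with waiting included. Property 7 removes a caveat of~\cite{BW}, whose allocator may read a block that belongs to the user. To our knowledge, no earlier allocator combines constant time and constant contention with any additive overhead that depends only on $p$.

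Two lower bounds show that the contention and the block size in Result~\ref{res:main} are the best possible. Both allow arbitrary read-modify-write instructions on single words, and both allow reads of live blocks. An allocator has \emph{slack} $s$ if it has room for $m-s$ live blocks.

\begin{result}[Contention One]\label{res:one}
For $p\ge3$ and any block size, a deterministic allocator with contention one has slack at least $m/3-1$.
\end{result}

\begin{result}[One-Word Blocks]\label{res:word}
For all $p,M,t\ge1$ there are $\delta>0$ and $m_0$ such that the following holds. Suppose that there are $m\ge m_0$ blocks of one word each, and that words have at most $(1+\delta)\log_2m$ bits. Consider a deterministic allocator with slack at most $M$ and at most $M$ words of metadata, in which an operation that runs alone takes at most $t$ instructions. Its contention is at least $p/2$.
\end{result}

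Result~\ref{res:one} is a short observation, while Result~\ref{res:word} takes more work. It assumes nothing about how the allocator encodes its free blocks, so it covers XOR-linked lists and erasure codes as well as ordinary lists. With Result~\ref{res:main} it shows that a second word per block lowers the necessary contention from linear to two. The result is qualitative, in that our $m_0$ is very large and our $\delta$ very small.

Our algorithm keeps the outer design of Blelloch and Wei. Each process has a private pool of $\Theta(p)$ blocks, transfers to and from a shared pool are spread over many operations, and the shared pool takes its own memory from the private pools. The shared pool is new. The difficulty is that two delayed processes can put any word out of use forever, and yet nearly all free blocks must stay reachable from $O(p^2)$ words. We give every process its own path through the shared pool, built from objects that are used exactly twice. We do not bound the time a process spends on its path. Instead, each object it passes gives it a few blocks, so even a process that loses every race gains memory at a constant rate.

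Section~\ref{sec:model} fixes the model and Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:alg} proves Result~\ref{res:main}, and Section~\ref{sec:lower} proves Results~\ref{res:one} and~\ref{res:word}.

\section{Model}\label{sec:model}

Processes $1,\dots,p$ are deterministic, run asynchronously, and may stop forever. Each shared instruction acts atomically on one word. A word can hold an address, and for constant $k$ our algorithm needs only $\log_2 m+O(1)$ bits per word. \emph{Time} counts local and shared instructions. \emph{Metadata} is all memory outside the $m$ blocks, including the local states of the processes.

A block is \emph{live} from the response of the \op{allocate} that returns it until the invocation of the \op{free} that takes it. The user may write anything into live blocks and frees only live blocks. An execution is \emph{legal} for slack $s$ if the number of live blocks plus the number of pending operations never exceeds $m-s$. An allocator with slack $s$ must be linearizable~\cite{HW} in all legal executions, where the sequential specification lets \op{allocate} return any block that is not currently allocated. An operation that runs alone must terminate.

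A process is \emph{poised} at a word if its next instruction accesses that word. The \emph{contention} of an allocator is the maximum number of processes poised at one word, over all configurations of all legal executions.

\section{Related Work}\label{sec:related}

\subsection{Concurrent Memory Allocation}

Private pools backed by a shared pool are standard in lock-based and lock-free allocators~\cite{Hoard,MichaelAlloc}. The closest work to ours is~\cite{BW}, which stores batches of $\Theta(p)$ blocks in the P-SIM stack of Fatourou and Kallimanis~\cite{FK}. One-word blocks can be managed by a Treiber stack~\cite{Treiber} with hazard pointers~\cite{MichaelHP}. That allocator meets the hypotheses of Result~\ref{res:word} with $M$ and $t$ polynomial in $p$, and its contention is $p$. The bound $p/2$ is thus tight to a factor of two.

\subsection{Contention}

Dwork, Herlihy and Waarts~\cite{DHW} introduced the contention model and showed that wait-free consensus has contention $\Omega(p)$. This rules out wait-free universal constructions for our purpose. Ellen, Hendler and Shavit~\cite{EHS} proved linear lower bounds on time, including stalls, for counters, stacks and queues. Counting networks~\cite{AHS} and task pools such as CAF\'E~\cite{CAFE} reduce contention by relaxing order, but do not give constant worst-case time with constant contention. Bender et al.~\cite{Bender} recently built registers and CAS objects with $O(\log p)$ latency, with high probability, despite write contention. They assume a stochastic, roughly synchronous scheduler and do not charge for concurrent reads. Our bounds hold for every schedule.

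A word occupied by delayed processes resembles an erased word. In this sense our problem is related to the fault-tolerant data structures of Aumann and Bender~\cite{AB}, which use redundant pointers to limit what is lost to erasures.

\subsection{Techniques We Reuse}

Our ladders are tournaments of two-process test-and-set objects~\cite{AGTV}, and our junctions are a form of reference counting. Our mailboxes combine triple buffering (see, e.g.,~\cite{CB}) with the two-process case of the announce-and-apply method~\cite{Herlihy,FK}.

\section{Fixed-Size Allocation with Contention Two}\label{sec:alg}

Each process keeps its private pool as a local array of block addresses. It runs two coroutines, a \emph{collector} that fills the private pool and a \emph{distributor} that drains it. Every \op{allocate} and \op{free} runs at most a constant number of their instructions. A coroutine can therefore pause at any instruction, and we treat the $2p$ coroutines as independent asynchronous threads. In the code, \op{me} is the identifier of the process and \op{pool} is its private pool. Every structure that a coroutine builds takes its blocks from \op{pool}.

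Until Lemma~\ref{lem:pool}, we consider execution prefixes in which nobody has tried to take a block from an empty private pool. That lemma shows that this never happens. All hidden constants are absolute.

\subsection{Building Blocks}

\paragraph{Mailboxes.} A \emph{mailbox} is a statically allocated object that holds a pointer, initially \op{NIL}. Its operation \op{swap(x)} stores $x$ and returns the previous value. It has two ports, each used by one fixed coroutine.

\begin{lemma}
A linearizable mailbox can be implemented from read, write and CAS with $O(1)$ words and $O(1)$ time per operation.
\end{lemma}
\begin{proof}
Use three data words. Each port owns one, and the index of the third is shared. To swap, a port writes into its data word, atomically exchanges its index with the shared index, and reads the word it obtained. It remains to implement this exchange.

A control word holds the shared index and, for each port, a bit and its last response. This is a constant number of bits. A port flips a private bit and announces it in a register along with its argument. It then makes up to two attempts. In an attempt it reads the control word, and stops if its bit there equals its announced bit. Otherwise it reads both announcements, locally applies those whose bits differ from the control word, and tries to install the new index, responses and announced bits by CAS. Finally it reads its response from the control word.

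Of any two successful CASes by the other port after our announcement, the second was computed from our announcement and installs our new bit. So two failed attempts imply that our operation has been applied. Also, every successful CAS changes the control word. Returning it to the value we read would take at least two CASes by the other port, and the last would install our new bit, which that value does not contain. Hence a CAS succeeds only if the word has not changed since it was read. Each operation is therefore applied exactly once, while it is pending.
\end{proof}

\paragraph{Junctions.} The call \op{junction(a,b)} builds a \emph{junction} from four blocks. Three linked blocks form its \emph{body}. Their remaining words hold a status, initially \op{NIL}, the immutable \emph{contents} $(a,b)$, and the address of the fourth block, called the \emph{token}. Two words per block suffice.

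A junction is created with exactly two \emph{references}. A reference is just its address, but we track it as a resource that can be passed on and is used up by one call to \op{meet} (Figure~\ref{fig:blocks}). A meet supplies a \emph{tag}, which is a process identifier, the constant \op{PASS}, or a block address. Identifiers and constants can be represented by addresses of reserved static words.

The two meets are ordered by their CAS instructions. The first keeps the token and returns the tag \op{NIL}. The second keeps the body and returns the tag of the first. The first meet \emph{receives} the contents unless it supplied \op{PASS}, in which case the second does. Our code uses contents only when it has received them. The first meet makes no access to the body after its CAS, so the second can safely reuse it. Note that
\begin{center}
\emph{every meet takes $O(1)$ time and adds one or three blocks to the caller's pool.}
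\end{center}

\paragraph{Ladders.} The call \op{ladder(prize)} builds junctions $r_2,\dots,r_p$, called \emph{rungs}. For $i<p$ the contents of $r_i$ are a reference to $r_{i+1}$ and \op{NIL}. The contents of $r_p$ are $(\op{NIL},\op{prize})$. The call returns the $p$ remaining references, two to $r_2$ and one to each other rung. These are the \emph{entries}, and each can be used for one \op{climb}. A climb \emph{loses} when it is second at a rung, and \emph{wins} when it is first at $r_p$.

\begin{figure}[t]
\begin{lstlisting}
meet(J, tag) {
  read the contents (a,b) of J and the addresses of its four blocks;
  if (CAS(&J.status, NIL, tag)) { t = NIL; add the token to pool; }
  else { t = J.status; add the body to pool; }
  return (t, a, b); }

climb(e) {
  while (true) {
    (t, up, prize) = meet(e, me);
    if (t != NIL) return NIL;
    if (up == NIL) return prize;
    e = up; } }
\end{lstlisting}
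\caption{Junctions and ladders}\label{fig:blocks}
\end{figure}

\begin{lemma}\label{lem:ladder}
The climbs of a ladder perform at most $2(p-1)$ meets in total, and at most one wins. If any climb has begun, then some climb that has begun has not lost. After $p$ completed climbs, all blocks of the ladder have returned to private pools.
\end{lemma}
\begin{proof}
Each rung has two references and only one first meet. If no CAS has been applied to a rung, nobody has lost. Otherwise the climb that was first at the highest such rung has not lost. If all entries have been climbed, induction on $i$ shows that $r_i$ has been met twice.
\end{proof}

\subsection{Shared Pool}

Each distributor builds its own stack of \emph{batches} by calling \op{publish} (Figure~\ref{fig:shared}). The stack has one \emph{lane} for each process $v$. A batch consists of the following parts, with $13p-4$ blocks in total.
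\begin{itemize}
\item A \emph{cap} in each lane. This is a junction containing a reference to the gate below it.
\item A \emph{gate} in each lane. This is a junction containing a reference to the cap of the previous batch in that lane (or \op{NIL}), and one ladder entry.
\item A ladder whose prize is the \emph{directory}, a list of $p$ blocks holding the second references to the gates.
\end{itemize}
There is no separate payload, since these blocks are themselves the memory being shared. When process $u$ publishes a batch, it puts one reference to the cap of lane $v$ in a mailbox \op{Top[u][v]}. It keeps the other in its local variable \op{cap[v]}, initially \op{NIL}, for use in its next batch.

\begin{figure}[t]
\begin{lstlisting}
publish() {
  d = a list of p blocks;  e[1..p] = ladder(d);
  for v = 1 to p {
    gate = junction(cap[v], e[v]);
    store gate in the v-th block of d;
    cap[v] = junction(gate, NIL); }
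  for v = 1 to p  drop(Top[me][v].swap(cap[v])); }

drop(r) {
  while (r != NIL) {
    (t, next, _) = meet(r, PASS);
    r = (t == PASS) ? next : NIL; } }

walk(g) {
  while (g != NIL) {
    (t, next, e) = meet(g, me);
    if (t == NIL or t == PASS) {
      if (e != NIL) { d = climb(e);  if (d != NIL) take_over(d); }
      g = next; }
    else g = Fwd[t][me].swap(NIL); } }      // t is a process identifier

take_over(d) {
  for v = 1 to p {
    remove the first block of d, read gate from it, and add it to pool;
    old = Fwd[me][v].swap(gate);
    if (old != NIL) {
      (t, next, e) = meet(old, me);
      if (t == NIL or t == PASS) { climb(e); drop(next); } } } }
\end{lstlisting}
\caption{The shared pool}\label{fig:shared}
\end{figure}

The collector of $v$ walks down lane $v$ and climbs the ladder of each batch it passes. A process $w$ that wins a batch is responsible for the other lanes, whose owners may never come. It does not dismantle their gates at once. It puts the gate of lane $v$ in a mailbox \op{Fwd[w][v]}, and dismantles the gate that it left there after its previous win, if $v$ has not taken it. When $v$ reaches a gate dismantled by $w$, it continues from \op{Fwd[w][v]}.

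We record two facts about the code. First, the climb in \op{take\_over} is on a ladder that has already been won, so all wins on batches occur in \op{walk}. Second, a reference from a directory is never used with \op{PASS}. Hence \op{drop}, which is only called on caps, performs at most two meets and never receives the contents of a gate.

A process \emph{visits} a junction when the variable \op{g} of its \op{walk} is set to it. It only visits junctions of its own lane. A batch is \emph{fresh} until one of its gates is visited. In a stack, the gates of the $j$th batch have \emph{height} $2j-1$ and its caps have height $2j$.

A process $w$ uses the same \op{Fwd} mailboxes for all stacks, which keeps the metadata at $O(p^2)$ words. The next lemma shows why this is safe: $w$ cannot leave a stack while there is a fresh batch below it.

\begin{lemma}\label{lem:descend}
Fix a stack and an execution prefix in which no gate of its $i$th batch is visited. Suppose that $v$ visits a junction of this stack at height $h\ge2i$. If $v$ assigns \op{g} again within the prefix, the next value is a junction of this stack with height in $[2i,h)$.
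\end{lemma}
\begin{proof}
Consider the earliest assignment that violates the claim. Say it is made by $v$ after visiting $J$ at height $h$. Up to this point, a process that visits this stack at a height of at least $2i$ stays in the stack, with strictly decreasing heights of at least $2i$. In particular,
\begin{equation}\label{eq:novisit}
\text{before this visit to $J$, process $v$ made no visit to this stack at a height in $[2i,h]$.}
\end{equation}

If $v$ receives the contents of $J$, it moves to height $h-1$. This is at least $2i$, because height $2i-1$ is not visited in the prefix.

Otherwise $J$ was first met with the identifier of some process $w$. By~\eqref{eq:novisit} that meet was not part of a visit, so it occurred in \op{take\_over}. Thus $J$ is a gate of a batch that $w$ won, and $w$ had already put a gate from a later win into \op{Fwd[w][v]}. To win the batch of $J$, process $w$ visited height $h$ in its own lane. So all its later wins are in this stack, at gate heights in $[2i,h)$. The last gate that $w$ put into \op{Fwd[w][v]} before $v$'s swap therefore has such a height. By~\eqref{eq:novisit}, $v$ did not take that gate earlier, so the swap returns it. In both cases the claim holds, a contradiction.
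\end{proof}

A \emph{sweep} by $v$ calls \op{walk(Top[u][v].swap(NIL))} for $u=1,\dots,p$.

\begin{lemma}\label{lem:sweep}
A batch whose \op{publish} finished before a sweep began is not fresh when that sweep ends.
\end{lemma}
\begin{proof}
Let it be the $i$th batch of $u$. When $v$ swaps \op{Top[u][v]} in the sweep, the last cap that $u$ put there has height at least $2i$. Either this swap or an earlier swap by $v$ returns it, so $v$ visits it. By Lemma~\ref{lem:descend}, that walk cannot end while the batch is fresh.
\end{proof}

\begin{lemma}\label{lem:batchspace}
At any time, let $U$ be the number of fresh batches whose \op{publish} has finished. Then at most $26pU+O(p^2)$ blocks remain in batches.
\end{lemma}
\begin{proof}
A coroutine \emph{holds} a reference from when it obtains it until it stores it in a mailbox or other shared structure, or finishes the meet that uses it. Call a batch \emph{busy} if some coroutine is publishing it, holds its directory or a reference to one of its junctions, or is running \op{take\_over} on it. Outside of a directory, a collector holds $O(1)$ references into batches. A distributor holds references only into its latest two batches. So $O(p)$ batches are busy. Call a batch \emph{done} if it is not fresh, not busy, and not one of the last two batches won by any process. All but $U+O(p)$ batches are done.

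Let $x$ be done. Since $x$ is not busy, every reference into $x$ that has been received or taken from a mailbox has been used in a completed meet. Some gate of $x$ was visited, so some entry of its ladder was received and climbed. By Lemma~\ref{lem:ladder}, a process $w$ won $x$. Since $w$ has won twice more, it has finished \op{take\_over} both for $x$ and for its next win. So the directory of $x$ has been returned to a pool, and each reference in it has left its \op{Fwd} mailbox and been used with an identifier as tag. It follows that the contents of every gate of $x$ have been received. All $p$ entries have then been climbed, and the ladder has been returned.

Suppose that the next batch $x'$ of the same stack is also done. One reference to each cap of $x$ was in a gate of $x'$, so it has been received. The other has left its \op{Top} mailbox, because $x'$ has been published. So each cap of $x$ has been met twice and its contents received, and then each gate of $x$ has been met twice as well. No block remains in $x$.

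Hence a batch with remaining blocks is not done, or is just below one that is not done, or is at the top of its stack. There are at most $2U+O(p)$ such batches, each with fewer than $13p$ blocks.
\end{proof}

\subsection{Requests}

A sweep pays for all but $O(p)$ of its instructions with the blocks it gains. It may still gain very little, if batches are consumed ahead of it and published behind it. In that case distributors have been active, and we make them help.

\begin{figure}[t]
\begin{lstlisting}
collector() { while (true) {
  entry[1..p] = ladder(WON);                           // open
  for u = 1 to p {
    inv[u] = junction(entry[u], NIL);
    old = Inv[u][me].swap(inv[u]);
    if (old != NIL) meet(old, me); }
  for u = 1 to p  walk(Top[u][me].swap(NIL));          // sweep
  for u = 1 to p {                                     // close
    (h, entry[u], _) = meet(inv[u], me);
    if (h != NIL) {
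      entry[u] = NIL;
      (t, list, _) = meet(h, me);
      unpack((t == NIL or t == PASS) ? list : t); } }
  for u = 1 to p                                       // clean up
    if (entry[u] != NIL) climb(entry[u]); } }

distributor() { gift = NIL; while (true) {
  publish();
  for v = 1 to p {                                     // helping pass
    c = Inv[me][v].swap(NIL);
    if (c == NIL) continue;
    if (gift == NIL) gift = pack(10p);
    h = junction(gift, NIL);
    (t, e, _) = meet(c, h);
    if (t != NIL) add the four blocks of h to pool;    // too late
    else if (climb(e) == WON) { meet(h, PASS); gift = NIL; }
    else {
      tip = pack(4n), where n is the number of meets in that climb;
      (t, _, _) = meet(h, tip);
      if (t != NIL) { unpack(tip); gift = NIL; } } } } }
\end{lstlisting}
\caption{The two coroutines. The call \op{pack(n)} links $n$ blocks of the pool into a list, and \op{unpack} moves a list into the pool. Both move one block at a time.}\label{fig:coroutines}
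\end{figure}

Before each sweep, the collector of $v$ opens a \emph{request} (Figure~\ref{fig:coroutines}). It builds a ladder and wraps each entry in a junction called an \emph{invitation}. It keeps one reference to the $u$th invitation and sends the other through a mailbox \op{Inv[u][v]}.

A distributor that finds an invitation wraps a \emph{gift} of $10p$ blocks in a junction called an \emph{offer}. It meets the invitation with one reference to the offer as its tag. If it is second, the offer was never shared and is taken apart. If it is first, it becomes a \emph{helper} and climbs the ladder. A helper that wins leaves its gift for $v$. A helper that loses takes its gift back, unless $v$ already has it, and leaves a \emph{tip} proportional to the length of its climb.

Offering the gift before climbing lets $v$ collect it even if the helper stops. Taking back the losing gifts keeps a request small even if $v$ stops. Tips ensure that a losing helper still gets rid of blocks at a constant rate.

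\begin{lemma}\label{lem:gift}
If $U\ge p+1$ when a sweep of $v$ ends, then $v$ receives a gift by the end of the closing phase that follows.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:sweep}, at least $p+1$ calls to \op{publish} finished during the sweep. Two are by the same process $u$, so $u$ ran a whole helping pass during the sweep. It took $v$'s current invitation in that pass or earlier, and met it before $v$ did. So the request has a helper.

Process $v$ does not climb this ladder until its closing phase is over. By Lemma~\ref{lem:ladder}, some helper has not lost by the end of that phase, possibly because it has not begun to climb. This helper has not met its offer with a tip. So $v$'s meet on that offer returned \op{NIL} or \op{PASS}, and $v$ received the gift.
\end{proof}

\begin{lemma}\label{lem:reqspace}
Request ladders, invitations, offers, gifts and tips occupy $O(p^2)$ blocks at any time.
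\end{lemma}
\begin{proof}
Charge to each coroutine the invitation, offer, gift and tip that it currently holds or is handling. This is $O(p)$ blocks each. Apart from these, a request has fewer than $8p$ blocks in its ladder and invitations, and at most $4p$ in offers. By Lemma~\ref{lem:ladder} it has at most $8p$ blocks in tips and at most one gift, that of the winner.

At most $2p$ requests belong to a current iteration of a collector or are being handled by a distributor. In any other request, all entries have been climbed, all shared offers have been met twice, and all gifts and tips left for the collector have been unpacked. Its only uncharged blocks are in invitations with a reference still in an \op{Inv} mailbox. There are at most $p^2$ of those over all requests.
\end{proof}

\subsection{Private Pools}

We count instructions so that each moves at most one block into or out of the pool.

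\begin{lemma}\label{lem:rate}
There are a constant $\varepsilon>0$ and an integer constant $D$ with the following properties.
\begin{enumerate}
\item Any $N$ consecutive instructions of a distributor remove, net, at least $\varepsilon N-Dp$ blocks from its pool.
\item If $U\ge p+1$ at the end of every sweep so far, then any $N$ consecutive instructions of a collector add, net, at least $\varepsilon N-Dp$ blocks to its pool.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) We divide the instructions into groups. Each invitation at which the distributor becomes a helper forms a group. The packing of a gift belongs to the group in which that gift is given up. The rest of each iteration forms one more group.

A group of the last kind has $O(p)$ instructions. It spends $13p-4$ blocks on a batch, gains at most $6p$ in \op{drop}, and gains at most $3p$ from invitations met too late. Its net removal is at least $4p-4\ge2p$.

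Now consider a helper whose climb has $n$ meets, where $1\le n<p$. It gains one block from the invitation and at most $n+2$ from the ladder. It spends four on the offer and gets at most three back. So it gains at most $n+2\le3n$, apart from the gift and the tip. If it leaves a tip, the group has $O(n)$ instructions and net removal at least $n$. Otherwise it gives up its gift, and the group has $O(p)$ instructions and net removal at least $7p$.

Thus every complete group removes blocks at a constant rate, and every group has $O(p)$ instructions. Each end of the $N$ instructions cuts at most three groups, counting that of a gift not yet given up. The claim follows.

(2) Each pass through a loop of \op{walk}, \op{climb}, \op{take\_over} or \op{unpack} takes $O(1)$ instructions and adds a block, if nested calls to these procedures are counted separately. The rest of an iteration has $O(p)$ instructions. So for some constant $c$, a contiguous part of an iteration that adds $\Gamma$ blocks has at most $c(p+\Gamma)$ instructions. An iteration removes fewer than $8p$ blocks, all in its opening phase.

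A partial iteration with $N'$ instructions therefore gains at least $N'/c-9p$, and there are at most two partial iterations. A complete iteration has $\Gamma\ge10p$ by Lemma~\ref{lem:gift}. It gains at least $\Gamma/5$ in at most $2c\Gamma$ instructions.
\end{proof}

Let $K=\lceil1/\varepsilon\rceil$ and $L=Dp+3$. Figure~\ref{fig:ops} gives the two operations.

\begin{figure}[t]
\begin{lstlisting}
maintain() {
  repeat K times
    if (pool.size < L) run one instruction of collector;
    else if (pool.size > 2L) run one instruction of distributor; }

allocate() { maintain(); return pool.remove(); }
free(b)    { pool.add(b); maintain(); }
\end{lstlisting}
\caption{Allocate and free}\label{fig:ops}
\end{figure}

To initialize, put $L$ blocks in each private pool and let process 1 free all other blocks. This takes $O(m)$ time. No pool falls below $L$ during initialization, so no collector runs. We regard initialization as a prefix of every execution, so that the lemmas above apply to the batches it creates.

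\begin{lemma}\label{lem:pool}
There is a constant $C$ such that, in executions that are legal for slack $Cp^2$, every private pool always has between $1$ and $3L$ blocks.
\end{lemma}
\begin{proof}
Consider a prefix with no attempt to take a block from an empty pool.

Suppose a pool has more than $2L$ blocks, and look at the interval since it last rose from $2L$ to $2L+1$. In this interval \op{maintain} ran only the distributor, say for $N$ instructions, and \op{free} added at most $N/K+1$ blocks. By Lemma~\ref{lem:rate}(1), the size is at most $2L+2+Dp\le3L$.

By this bound and Lemmas~\ref{lem:batchspace} and~\ref{lem:reqspace}, at most $26pU+O(p^2)$ blocks are not live. This includes at most $p$ blocks in transit to or from the user. After initialization, at least $Cp^2$ blocks are not live. For large enough $C$ we get $U\ge p+1$ at all such times, and so at the end of every sweep.

Now suppose a pool has fewer than $L$ blocks, and look at the interval since it last fell from $L$ to $L-1$. Only the collector ran, say for $N$ instructions, and \op{allocate} removed at most $N/K+1$ blocks. By Lemma~\ref{lem:rate}(2), the size is at least $L-2-Dp=1$. So no pool is empty at the end of the prefix, and the lemma follows by induction on its length.
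\end{proof}

\begin{proof}[Proof of Result~\ref{res:main}]
Each reference is used at most once and the contents of a junction are received at most once. So a block is always in exactly one place: with the user, in a private pool, in a junction, in a list, or in transit in one process. We linearize \op{allocate} at \op{pool.remove} and \op{free} at \op{pool.add}. By Lemma~\ref{lem:pool} the removal always finds a block, and that block is not allocated. This gives linearizability and Property 3. Properties 1, 2 and 5 are immediate from the code. The metadata consists of $3p^2$ mailboxes and $O(p)$ local words per process, which gives Property 4.

The words of a mailbox are accessed only through its two ports. A junction is accessed only by its builder until it is shared. From then on its body is accessed only by its two meets, and it enters a pool only after both have made their last access. The token is not accessed while it is part of the junction. A directory, gift or tip is accessed by its builder before it is shared, and afterwards only by the one coroutine that obtains it. A block in a private pool is accessed only by its owner. These are all the shared accesses, so Properties 6 and 7 hold.
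\end{proof}

\section{Lower Bounds}\label{sec:lower}

\subsection{Contention One}

\begin{proof}[Proof of Result~\ref{res:one}]
Let $s$ be the slack and $n=\lfloor(m-s)/2\rfloor$. Let $B_v$ be the set of blocks that $v$ gets by performing $n$ allocations alone from the initial configuration. Every execution in which two processes $u$ and $v$ each perform $n$ allocations is legal. Start with the one in which $u$ runs first and $v$ second. The two are never poised at the same word, so adjacent steps of $u$ and $v$ commute. We can therefore move all steps of $v$ to the front without changing any response. Hence $B_u\cap B_v=\emptyset$. Three processes give $3n\le m$, and so $s\ge m/3-1$.
\end{proof}

\subsection{One-Word Blocks}

The proof of Result~\ref{res:word} has two parts. We first show that an allocator with contention below $p/2$ can find almost all free blocks while avoiding any two of them. We then show by an entropy argument that one word per block is too little for this. It is natural that two blocks are needed, since an XOR-linked list with one missing node can still be traversed from its two ends.

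Suppose the result fails for some $p,M,t$. Then there is a sequence of allocators that meet its hypotheses and have contention $c<p/2$, with $m\to\infty$ and words of at most $(1+o(1))\log_2m$ bits. Fix the constants
\[
n=4M,\qquad r=p+M+2,\qquad \eta=\frac1{4n},\qquad Q=24n^2,\qquad f=5n^2rQ^{2n^2},
\]
and write $[f]=\{1,\dots,f\}$.

\paragraph{Avoiding two blocks.}
Take one allocator of the sequence, with slack $s\le M$. Process 1 allocates $m-s$ blocks, leaving a fixed set $S_0$ of $s$ blocks. It then frees distinct live blocks $x_1,\dots,x_f$, and the user writes zero into all blocks that are still live. In the resulting configuration, let $y_i$ be the word stored in block $x_i$. Let $z$ consist of the metadata and the contents of $S_0$, at most $2M$ words in total.

For each $D\subseteq[f]$ with $|D|\le2$ we define a run $E_D$ from this configuration. Processes $1,2,\dots$ take turns. In its turn a process runs alone and allocates repeatedly. If it becomes poised at some $x_i$ with $i\in D$, it is suspended forever and the next turn begins. The run ends when $f-p$ allocations have completed. It is legal, and it does reach its end, because at most $2c<p$ processes can be suspended. It has at most $tf$ steps, where a response counts as one of the instructions of its operation.

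An index $i\notin D$ \emph{appears} at the first step of $E_D$ that accesses or returns $x_i$. Let $\pi_D$ list the indices that appear, in order. At least $f-p-s$ of the returned blocks are among the $x_i$. So $\pi_D$ contains no element of $D$ and omits at most $r$ elements of $[f]$.

The \emph{trace} of $E_D$ records how many steps each process takes and the step at which each index appears. The number of possible combinations of traces, over all $D$, is bounded independently of $m$. Choose the most common combination, and let $x=(x_1,\dots,x_f)$ be uniform among the tuples that produce it. Then all $\pi_D$ are fixed, and the entropy of $x$ is $f\log_2m-O(1)$.

For every $e$ in $\pi_D$, the address $x_e$ is now a function of $z$ and of the $y_j$ with $j$ before $e$ in $\pi_D$. To see this, simulate $E_D$ up to the step at which $e$ appears. The trace gives the schedule, and tells us which address is $x_j$ when $j$ appears. When a word is accessed for the first time, its value is given by $z$ if it is metadata or lies in $S_0$. Its value is $y_j$ if it is some $x_j$ whose index has appeared by that step. In every other case it is a zeroed live block. The step at which $e$ appears reveals $x_e$ before $y_e$ is needed.

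Divide all joint entropies of $z$, the $x_i$ and the $y_i$ by $\log_2m$. These are finitely many bounded numbers. Pass to a subsequence of allocators along which they converge and the $\pi_D$ are constant, and call the limit $h$. It inherits monotonicity and submodularity from entropy. Writing $x_A=(x_i)_{i\in A}$, and similarly $y_A$, we have
\begin{equation}\label{eq:entropy}
h(z)\le n/2,\qquad h(y_i)\le1,\qquad h(x_A)=|A|,\qquad
h\bigl(x_e\mid z,\ (y_j)_{j\text{ before }e\text{ in }\pi_D}\bigr)=0 .
\end{equation}
We show that these conditions are contradictory.

\paragraph{A region with little redundancy.}
Call $A\subseteq[f]$ \emph{readable} if it is a union of prefixes of the lists $\pi_D$. Let $\varphi(A)=h(z,y_A)-|A|$. For readable $A$ we have $h(x_A\mid z,y_A)=0$, and so $0\le\varphi(A)\le n/2$.

Start with $A=\emptyset$. As long as there is a readable $A'\supseteq A$ with $f-|A'|\ge(f-|A|)/Q$ and $\varphi(A')<\varphi(A)-\eta$, replace $A$ by $A'$. This happens at most $n/(2\eta)=2n^2$ times. For the final $A$, put
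\[
Z=(z,y_A),\qquad R=[f]\setminus A,\qquad N=|R|\ge5n^2r .
\]
Suppose that $B\subseteq R$, that $A\cup B$ is readable, and that $|R\setminus B|\ge N/Q$. Then $h(y_B\mid Z)\ge|B|-\eta$ by the choice of $A$. Since $h(y_i)\le1$ for all $i$, it follows that
\begin{equation}\label{eq:indep}
|B'|-\eta\ \le\ h(y_{B'}\mid Z)\ \le\ |B'|\qquad\text{for all }B'\subseteq B .
\end{equation}

Let $\Phi=\{e\in R: h(x_e\mid Z)\le1/2\}$. These are the indices whose addresses are already at least half known. We have
\[
|A|+|\Phi|=h(x_{A\cup\Phi})\le h(Z)+|\Phi|/2\le|A|+n/2+|\Phi|/2,
\]
and so $|\Phi|\le n$. Let $\mathcal D$ be the family of subsets of $\Phi$ with at most two elements. It has at most $n^2$ members. Let $R'$ be the set of elements of $R$ that occur in $\pi_D$ for every $D\in\mathcal D$. Then $|R'|\ge N-n^2r\ge N/2$.

For $e\in R$ occurring in $\pi_D$, let $P_D(e)$ be the set of elements of $R$ before $e$ in $\pi_D$. Say that $D,D'\in\mathcal D$ are \emph{opposed} at $e\in R'$ if
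\[
\bigl|R\setminus(P_D(e)\cup P_{D'}(e))\bigr|<N/Q .
\]
Informally, the two runs reach $e$ from opposite ends of $R$.

\begin{lemma}\label{lem:opposed}
For every $e\in R'$ and $D\in\mathcal D$, there is an $a\in\Phi$ such that $D$ is opposed at $e$ to every member of $\mathcal D$ that contains $a$.
\end{lemma}
\begin{proof}
Suppose not, and write $\Phi=\{a_1,\dots,a_q\}$. For each $j$ choose $D_j\in\mathcal D$ that contains $a_j$ and is not opposed to $D$ at $e$. Put $P_j=P_{D_j}(e)$. Let $e'$ be the first element, in the order $\pi_D$, of
\[
\{e\}\cup\bigl(P_D(e)\cap P_1\cap\dots\cap P_q\bigr).
\]
It occurs in every $\pi_{D_j}$, while $a_j$ does not. Hence $e'\notin\Phi$.

Let $B_0=P_D(e')$ and $B_j=B_{j-1}\cap P_j$. By the choice of $e'$ we have $B_q=\emptyset$. Write $\bar h$ for $h$ conditioned on $Z$. By~\eqref{eq:entropy}, $\bar h(x_{e'}\mid y_{B_0})=0$. Likewise $\bar h(x_{e'}\mid y_{P_j})=0$, because $e'$ equals or precedes $e$ in $\pi_{D_j}$. Submodularity, applied to $(x_{e'},y_{B_{j-1}})$ and $(x_{e'},y_{P_j})$, gives
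\[
\bar h(x_{e'}\mid y_{B_j})\le \bar h(x_{e'}\mid y_{B_{j-1}})
+\Bigl[\bar h(y_{B_{j-1}})+\bar h(y_{P_j})-\bar h(y_{B_j})-\bar h(y_{B_{j-1}\cup P_j})\Bigr].
\]
The four sets in the bracket lie in $B=P_D(e)\cup P_j$. The set $A\cup B$ is readable, and $|R\setminus B|\ge N/Q$ since $D$ and $D_j$ are not opposed at $e$. By~\eqref{eq:indep} the bracket is at most $2\eta$. Summing over $j$ gives $h(x_{e'}\mid Z)\le2\eta n=1/2$. So $e'\in\Phi$, a contradiction.
\end{proof}

\begin{proof}[Proof of Result~\ref{res:word}]
For $e\in R'$, apply Lemma~\ref{lem:opposed} to $\emptyset$ to get $a$, and then to $\{a\}$ to get $b$. The three sets $\emptyset$, $\{a\}$ and $\{a,b\}$, which need not be distinct, are pairwise opposed at $e$. One pair $(a,b)$ serves for all $e$ in some set $S\subseteq R'$ with $|S|\ge N/(2n^2)$.

Any two elements of $S$ are ordered the same way by two of the three lists. If $e$ precedes $e'$ in both $\pi_D$ and $\pi_{D'}$, then $e'\in R\setminus(P_D(e)\cup P_{D'}(e))$. For each $e$ and each of the three pairs of lists, fewer than $N/Q$ elements $e'$ have this property. Hence $\binom{|S|}2\le3|S|N/Q$, and
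\[
\frac N{2n^2}\le|S|\le\frac{6N}Q+1=\frac N{4n^2}+1 .
\]
This gives $N\le4n^2$, contradicting $N\ge5n^2r$.
\end{proof}

\section{Conclusion}

The time and space bounds of Blelloch and Wei can be achieved with contention two and without touching live blocks. For deterministic allocators on $p\ge3$ processes whose time and overhead are independent of the memory size, contention one is impossible, and blocks of one pointer-width word force contention $p/2$. We have not shown that quadratic overhead is necessary. It remains open whether constant time and constant contention can be combined with $o(p^2)$ overhead.

\begin{thebibliography}{99}\small
\bibitem{AGTV} Y. Afek, E. Gafni, J. Tromp and P. Vit\'anyi. Wait-free test-and-set. WDAG, 1992.
\bibitem{AHS} J. Aspnes, M. Herlihy and N. Shavit. Counting networks. \emph{J. ACM}, 1994.
\bibitem{AB} Y. Aumann and M. A. Bender. Fault tolerant data structures. FOCS, 1996.
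\bibitem{CAFE} D. Basin, R. Fan, I. Keidar, O. Kiselov and D. Perelman. CAF\'E: Scalable task pools with adjustable fairness and contention. DISC, 2011.
\bibitem{Bender} M. A. Bender, G. E. Blelloch, M. Farach-Colton, Y. Hu, R. Johnson, R. Oshman and R. Zhou. Fast concurrent primitives despite contention. arXiv:2604.14530, 2026.
\bibitem{Hoard} E. D. Berger, K. S. McKinley, R. D. Blumofe and P. R. Wilson. Hoard: A scalable memory allocator for multithreaded applications. ASPLOS, 2000.
\bibitem{BW} G. E. Blelloch and Y. Wei. Concurrent fixed-size allocation and free in constant time. arXiv:2008.04296, 2020. Brief announcement in DISC, 2020.
\bibitem{CB} J. Chen and A. Burns. A three-slot asynchronous reader/writer mechanism for multiprocessor real-time systems. Technical report, University of York, 1997.
\bibitem{DHW} C. Dwork, M. Herlihy and O. Waarts. Contention in shared memory algorithms. \emph{J. ACM}, 1997.
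\bibitem{EHS} F. Ellen, D. Hendler and N. Shavit. On the inherent sequentiality of concurrent objects. \emph{SIAM J. Comput.}, 2012.
\bibitem{FK} P. Fatourou and N. D. Kallimanis. A highly-efficient wait-free universal construction. SPAA, 2011.
\bibitem{Herlihy} M. Herlihy. A methodology for implementing highly concurrent data objects. \emph{ACM TOPLAS}, 1993.
\bibitem{HW} M. Herlihy and J. Wing. Linearizability: A correctness condition for concurrent objects. \emph{ACM TOPLAS}, 1990.
\bibitem{MichaelHP} M. M. Michael. Hazard pointers: Safe memory reclamation for lock-free objects. \emph{IEEE TPDS}, 2004.
\bibitem{MichaelAlloc} M. M. Michael. Scalable lock-free dynamic memory allocation. PLDI, 2004.
\bibitem{Treiber} R. K. Treiber. Systems programming: Coping with parallelism. IBM Research Report RJ 5118, 1986.
\end{thebibliography}

\end{document}
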